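# Adaptive regularizations and the total cost of linking constraints in interior-point methods for block-angular problems

Claude

*Autonomous unpublished manuscript*

**Abstract** Specialized interior-point methods for primal block-angular problems factorize the blocks and treat the $l$ linking constraints by preconditioned conjugate gradients (PCG). For a barrier of parameter $\nu$, the usual guarantee that is free of condition numbers is $l$ PCG iterations in each of about $\sqrt\nu$ steps. We improve this count for feasible problems with compact convex blocks, arbitrary self-concordant barriers and known approximate block centers. Our bounds are deterministic, assume exact arithmetic, and omit logarithms of the size and of the relative accuracy in cost and feasibility. First, a dense quadratic regularization of the linking constraints, learnt from the PCG runs that fail, keeps the number of factorizations at $\sqrt\nu$ and needs $l+l^{1/3}\nu^{2/3}$ solves per block in total. For $\nu\le l$, this is the cost of forming the Schur complement once. Second, a method that moves the blocks separately has the total cost of $l+\sqrt{l\nu_i}$ Newton steps on each block of parameter $\nu_i$, instead of $l\sqrt{\nu_i}$. Finally, order $l$ operations are necessary for deterministic methods that see the blocks only through their barriers.

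**Keywords** interior-point methods · primal block-angular problems · preconditioned conjugate gradient · regularizations · self-concordant barriers · complexity

**Mathematics Subject Classification** 90C06 · 90C25 · 90C51 · 90C60

## 1 Introduction

Large optimization models often consist of $k$ tractable blocks that share $l$ resources, as in multicommodity flows. The interior-point algorithm of Castro [4] exploits this structure. It factorizes each block, and applies PCG to the Schur complement of the linking constraints. One PCG iteration costs one solve with every block, so the total number of these iterations measures what the linking constraints add to the work.

Castro and Cuesta [5] showed that a quadratic regularization can improve the preconditioner, and obtained large savings in practice. They also identified a conflict. The preconditioner benefits from a large regularization, while their bound on the number of interior-point iterations is preserved only by a small one. They left the automatic choice of the regularization for future work. This raises the question of whether any choice provably reduces the *total* work and, more generally, of how much the linking constraints have to cost.

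We study both questions for blocks with arbitrary self-concordant barriers, of parameters $\nu_i$ and sum $\nu$. We assume that the problem is feasible, the blocks are compact, and approximate analytic centers of the blocks are known. Arithmetic is exact, and solutions have relative accuracy $\varepsilon$ in the objective and in the linking constraints. The notation $\tilde O$ hides powers of $\ln(l\nu/\varepsilon)$. Table 1 compares the results with the bounds that follow from earlier methods.

**Table 1** Average number of operations per block for $k$ blocks of equal parameter, without logarithmic factors

| Method | Barrier | Factorizations | Solves |
|---|---|---|---|
| Path following [13, 16, 18] | any | $\sqrt\nu$ | $l\sqrt\nu$ |
| Cutting planes [19], blocks solved anew | any | $l\sqrt{\nu/k}$ | $l\sqrt{\nu/k}$ |
| Recycled preconditioner [20], applied to the dual | strongly self-concordant | $\sqrt{l\nu}$ | $l+\sqrt{l\nu}$ |
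| Theorem 1 | any | $\sqrt\nu$ | $l+l^{1/3}\nu^{2/3}$ |
| Theorem 2 | any | $l+\sqrt{l\nu/k}$ | $l+\sqrt{l\nu/k}$ |

Theorem 1 resolves the conflict by regularizing the linking constraints. It retains the usual number of factorizations and reduces the number of solves whenever $\nu\ll l^4$. If $\nu\le l$, the entire run takes $\tilde O(l)$ solves. Theorem 2 reaches $\tilde O(l)$ operations per block under the weaker condition $\nu_i=O(l)$, which covers the generalized upper bound (GUB) problems singled out in [5]. Theorem 3 shows that deterministic black-box methods cannot avoid the term $l$. No bound involves a condition number.

The closest earlier work is that of Vladu [20], who recycles the preconditioners of Dunagan and Harvey [7] along the central path. His analysis needs strong self-concordance, which bounds the change of the Hessian in Frobenius norm. A general barrier may have to be multiplied by $l$ to acquire this property, and the gain is then lost. For linear programs, Lee and Sidford [12] replace $\nu$ in the first row of Table 1 by the rank of the whole constraint matrix. Dual regularizations derive from the proximal point method [17]. They have been used to stabilize factorizations [1] and to recompute preconditioners less often [6].

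Several ingredients of our proofs are borrowed. We use the analysis of PCG with outlying eigenvalues [2], Nyström approximations [9], and a determinant argument of the kind found in [7, 11]. The count of steps is related to that of Dvurechensky and Nesterov [8]. A proximal loop whose inner solver either converges or learns part of a matrix appears in the work of Karmarkar, O'Carroll and Sidford [10] on matrix games. Section 5 generates cuts between the current point and the point proposed by the master problem, as in [3, 21].

Our approach departs from these works in three ways. (1) The preconditioner does not track the Hessian. It describes a level set of the dual function, and so stays valid however fast the Hessian changes. (2) The same matrix is the regularization, and the level set is what prevents it from slowing the method. (3) In Section 5, the work of reoptimizing the blocks is charged to the decrease of the dual function.

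Section 2 fixes the model and reduces the problem to a self-concordant minimization. Section 3 shows how the regularization is learnt, and Section 4 analyzes the resulting method. Section 5 treats problems with many blocks. Section 6 gives the lower bound.

## 2 Outline of the interior-point scheme for block-angular problems

We consider

$$
\min\ c^Tx=\sum_{i=1}^k c_i^Tx^i\quad\text{s. to}\quad Lx=\sum_{i=1}^kL_ix^i=b\in\mathbb R^l,\qquad x\in K=K_1\times\dots\times K_k. \tag{1}
$$

Equality constraints inside a block are handled by working in the affine hull of $K_i$. We write $\|v\|_M=(v^TMv)^{1/2}$. The norms defined by a Hessian at $x$ and by its inverse are $\|\cdot\|_x$ and $\|\cdot\|_x^*$. Our assumptions are as follows.

**(A1)** Each $K_i$ is compact and convex, and has a self-concordant barrier $F_i$ of known parameter $\nu_i\ge1$. A point $\bar x^i$ with $\|\nabla F_i(\bar x^i)\|^*_{\bar x^i}\le1/7$ is given.

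**(A2)** Problem (1) is feasible, with optimal value $f^*$. It is scaled so that $\|L(x-x')\|\le1$ and $|c^T(x-x')|\le1$ for all $x,x'\in K$.

Finding $\bar x^i$ does not involve the linking constraints, and (1) need not be strictly feasible. For $0<\varepsilon<1/2$, an *$\varepsilon$-solution* is a point $x\in K$ with $\|Lx-b\|\le\varepsilon$ and $c^Tx\le f^*+\varepsilon$.

We count two operations on a block:

- A *factorization* fixes the point $x^i$ at which the Hessian is taken.
- A *solve* computes one product $\nabla^2F_i(x^i)^{-1}r$. It may also include one gradient of $F_i$ at any interior point, and products with $L_i$ and $L_i^T$.

For the blocks $\{N_ix^i=b^i,\ 0\le x^i\le u^i\}$ of [5], these operations are a Cholesky factorization of $N_i\Theta_iN_i^T$ and a forward and backward substitution.

We use the following standard facts [15, Chap. 4], [16, Chap. 2]. Self-concordance is preserved by conjugation, affine substitution, sums, and multiplication by constants that are at least 1. If $f$ is self-concordant, $r=\|z-x\|_x$ and $\lambda=\|\nabla f(x)\|_x^*$, then

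$$
r<1\ \Longrightarrow\ z\in\operatorname{dom}f,\quad(1-r)^2\nabla^2f(x)\preceq\nabla^2f(z)\preceq(1-r)^{-2}\nabla^2f(x), \tag{2}
$$

$$
f(z)\ge f(x)+\nabla f(x)^T(z-x)+r-\ln(1+r),\qquad f(x)-\inf f\ge\lambda-\ln(1+\lambda). \tag{3}
$$

For $x$ interior to $K_i$, $z\in K_i$ and $0<\theta\le1$,

$$
F_i(z+\theta(x-z))\le F_i(x)+\nu_i\ln(1/\theta). \tag{4}
$$

### 2.1 The dual function

We turn the objective into one more linking constraint. Append to the first block a variable $s\in[0,2]$, with barrier $-\ln s-\ln(2-s)$ and starting value 1. This adds 2 to $\nu_1$, and we keep the same notation. For a trial value $\gamma$, let

$$
d=l+1,\qquad Ax=\sum_iA_ix^i=\tfrac14(Lx,\ c^Tx+s),\qquad a=\tfrac14(b,\gamma).
$$

The diameter of $AK$ is at most $\sqrt{10}/4<4/5$.

Choose weights $\pi_i\ge1$ with $\nu_\pi=\sum_i\pi_i\nu_i\le\nu^3$. They all equal 1 except in Section 5. Put

$$
\sigma=\Big(\frac{\varepsilon}{100\nu_\pi}\Big)^4,\qquad\Delta=\nu_\pi\ln\frac1\sigma,\qquad R=\sqrt{8\Delta/\sigma},
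$$

and define on $\mathbb R^d$

$$
\phi_i(y)=\max_{x^i}\{y^TA_ix^i-\pi_iF_i(x^i)\},\qquad\phi(y)=\sum_i\phi_i(y)-a^Ty+\frac\sigma2\|y\|^2 .
$$

Let $x^i(y)$ be the maximizer, and let $\phi^*=\phi(y^*)$ be the minimum of $\phi$. At any interior point $x$ set

$$
\tilde g=Ax-a+\sigma y,\qquad S_i=\pi_i^{-1}A_i\nabla^2F_i(x^i)^{-1}A_i^T,\qquad H=\sigma I+\sum_iS_i .
$$

At $x=x(y)$ these are $\nabla\phi(y)$, $\nabla^2\phi_i(y)$ and $\nabla^2\phi(y)$. The matrix $H$ is the Schur complement, and a product with it costs one solve per block.

**Lemma 1** *The function $\phi$ is self-concordant, and $\sigma I\preceq H\preceq I$ at every interior $x$. If $a\in AK$, then $\|\nabla\phi(0)\|\le4/5$, $\phi(0)-\phi^*\le\Delta$, and $\{\phi\le\phi(0)\}$ has diameter at most $R$.*

*Proof* Self-concordance follows from the rules above. Let $F=\sum_iF_i$. By (2), $x\pm h\in K$ whenever $h^T\nabla^2F(x)h\le1$, and then $\|Ah\|\le1/2$. Hence $\sum_iS_i\preceq A\nabla^2F(x)^{-1}A^T\preceq I/4$.

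Now let $a=Az$ with $z\in K$. Then $\nabla\phi(0)=A(x(0)-z)$ has norm at most $4/5$. For $x=z+\sqrt\sigma(x(0)-z)$ and every $y$, (4) gives

$$
\phi(y)\ge-\sum_i\pi_iF_i(x^i)-\frac{\|Ax-a\|^2}{2\sigma}\ge\phi(0)-\frac\Delta2-\frac12\ge\phi(0)-\Delta .
$$

The bound on the diameter follows from strong convexity. □

The points $x^i(y)$ are computed only approximately. Let $\delta=(l\nu/\varepsilon)^{-c_0}$, where $c_0$ is a sufficiently large absolute constant. We call a quantity *polynomial* if it is at most a fixed power of $l\nu/\varepsilon$, with exponent independent of $c_0$. It is *negligible* if it is at most $\delta$ times a polynomial quantity.

A point $x^i$ is *accurate for $y$* if $\|x^i-x^i(y)\|_{x^i(y)}\le\delta/(4k)$. A block is *positioned at $y$* if it is factorized at such a point. By (2), accurate points satisfy

$$
\|\tilde g-\nabla\phi(y)\|\le\delta,\qquad(1-\delta)\nabla^2\phi_i(y)\preceq S_i\preceq(1+\delta)\nabla^2\phi_i(y). \tag{5}
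$$

**Lemma 2** *Let block $i$ be positioned at $y$, and let $v^TS_iv\le\pi_i/64$. Then $O(\ln(1/\delta))$ solves give a point that is accurate for $y+v$. Moreover, $\nabla^2\phi_i\succeq\frac{16}{25}S_i$ on the segment from $y$ to $y+v$.*

*Proof* Let $r=A_i^T(y+v)/\pi_i$. Then $\|\nabla F_i(x^i)-r\|^*_{x^i}\le\delta+1/8\le1/7$. Consider the map

$$
z\mapsto z-\nabla^2F_i(x^i)^{-1}(\nabla F_i(z)-r)
$$

in the norm $\|\cdot\|_{x^i}$. By (2), its derivative has norm at most $(1-t)^{-2}-1$ at distance $t$ from $x^i$. It is therefore a $9/16$-contraction on the ball of radius $1/5$. It maps this ball into itself, because

$$
\frac17+\int_0^{1/5}\big((1-t)^{-2}-1\big)\,dt=\frac17+\frac1{20}<\frac15 .
$$

Its fixed point is $x^i(y+v)$, which proves the first claim. The same argument places $x^i(y+tv)$ in the ball for $0\le t\le1$, so (2) gives the second. □

With $r=0$ and starting point $\bar x^i$, this iteration also positions the blocks at $y=0$.

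**Lemma 3** *Suppose that, whenever $a\in AK$, a procedure with a known budget of operations positions all blocks at a point $y$ with*

$$
\phi(y)\le\min\{\phi(0),\ \phi^*+1/10\}. \tag{6}
$$

*Then $O(\ln(1/\varepsilon))$ runs of the procedure, and $\tilde O(l)$ further solves per block, give an $\varepsilon$-solution of (1).*

*Proof* After a run, form $H$ with $d$ solves per block and put

$$
v=-H^{-1}\tilde g,\qquad\hat x^i=x^i+\pi_i^{-1}\nabla^2F_i(x^i)^{-1}A_i^Tv .
$$

Call the run a success if $\|v\|_H<1$ and $\|A\hat x-a\|\le\varepsilon/8$. In that case $\hat x\in K$, since $\|\hat x^i-x^i\|_{x^i}\le\|v\|_H$. A run that exceeds its budget or cannot be completed is stopped and counted as a failure.

If $a\in AK$, the run succeeds. Indeed, (3) and (6) bound the Newton decrement of $\phi$ by $0.52$, so $\|v\|_H<1$ by (5). Also $A\hat x-a=-\sigma(y+v)$, with $\|y\|\le R$ and $\|v\|\le\sigma^{-1/2}\le R$. Since $\ln(1/\sigma)\le2\sigma^{-1/2}$, we have $2\sigma R\le8\sqrt{\nu_\pi}\,\sigma^{1/4}\le\varepsilon/8$.

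The interval $[c^T\bar x-1,c^T\bar x+1]$ contains $f^*$, and $a\in AK$ for every $\gamma\ge f^*$ in it. Thus its upper end succeeds, and a failure proves $\gamma<f^*$. Bisection finds a success with $\gamma\le f^*+\varepsilon/2$. The corresponding $\hat x$ is an $\varepsilon$-solution. □

From now on we assume $a\in AK$ and aim at (6).

## 3 Slow conjugate gradients improve the regularization ...

We replace $H$ by

$$
W=H+\tau M,\qquad\tau=\Delta^{-1/2},
$$

where the matrix $M\succ0$ is also the preconditioner. In primal terms, the linking constraints receive free slacks whose quadratic cost has Hessian $(\tau M)^{-1}$. Thus $\tau M$ plays the role of the slack matrix $\Theta_0$ in [5, Theorem 1]. Put

$$
\Lambda=\ln\frac2\delta,\qquad m=\big\lceil10\Lambda(d/\tau)^{1/3}\big\rceil,\qquad\eta=\frac m{500d},\qquad\kappa=\frac3{\eta\tau}.
$$

The next result shows that a truncated PCG run is useful whether or not it converges.

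**Proposition 1** *At most $2m+1$ PCG iterations on $Wu=r$, started at zero and preconditioned by $M$, produce one of the following:*

1. *a vector $u$ with $\|u-W^{-1}r\|_W\le\delta\|r\|_{(\tau M)^{-1}}$;*
2. *a matrix $E$ with $0\preceq E\preceq H$ and $\det(M+\eta E)\ge4^m\det M$.*

*Proof* Let $C=(\tau M)^{-1/2}H(\tau M)^{-1/2}$ and $\hat r=(\tau M)^{-1/2}r$. PCG is the conjugate gradient method for $(I+C)\hat u=\hat r$. If $\hat r,C\hat r,\dots,C^{2m}\hat r$ are dependent, it finds the exact solution. Otherwise let $V$ be an orthonormal basis of their span, and let $T=V^TCV$.

Suppose first that $T$ has at most $m$ eigenvalues above $\kappa$. The choice of $m$ gives $1+\kappa\le4m^2/\Lambda^2$. Hence a scaled Chebyshev polynomial of degree $m$ takes the value 1 at $-1$ and is bounded in absolute value on $[0,\kappa]$ by $2e^{-2m/\sqrt{1+\kappa}}\le\delta$. Multiply it by $(\theta-t)/(\theta+1)$ for each eigenvalue $\theta>\kappa$ of $T$. The resulting polynomial $q(t)$ has degree at most $2m$, and satisfies $q(-1)=1$ and $\|q(T)\|\le\delta$.

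The vector $q(C)\hat r=Vq(T)V^T\hat r$ is the residual of a point of the Krylov space. As $I+C\succeq I$, the error of that point in the energy norm is at most $\delta\|\hat r\|$. PCG minimizes this error, so we obtain case 1.

Suppose now that $T$ has more than $m$ eigenvalues above $\kappa$. The matrix $\hat C=CVT^{-1}V^TC$ equals $C^{1/2}\Pi C^{1/2}$ for an orthogonal projection $\Pi$, so $0\preceq\hat C\preceq C$. Since $V^T\hat CV=T$, interlacing shows that $\hat C$ has at least $m$ eigenvalues above $\kappa$. For $E=(\tau M)^{1/2}\hat C(\tau M)^{1/2}$ we get

$$
\frac{\det(M+\eta E)}{\det M}=\det(I+\eta\tau\hat C)\ge(1+\eta\tau\kappa)^m=4^m.\qquad\square
$$

No additional solves are needed. If $Y$ contains the PCG directions, the inertia of $Y^T(H-\kappa\tau M)Y$ decides between the two cases, and $E=HY(Y^THY)^{-1}Y^TH$.

We start from $M=I$ and change it in two ways. An *update* replaces $M$ by $M+\eta E$ in case 2. A *reduction* replaces $M$ by $M/4$.

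**Lemma 4** *After $U$ updates and $\Gamma$ reductions, in any order,*

$$
mU\le2d\Gamma,\qquad\eta U\le\Gamma/250,\qquad4^{-\Gamma}I\preceq M\preceq(1+\Gamma)I .
$$

*Proof* Every $E$ satisfies $0\preceq E\preceq I$, so $4^{-\Gamma}I\preceq M\preceq(1+\eta U)I$. Hence

$$
4^{mU-d\Gamma}\le\det M\le e^{d\eta U}=e^{mU/500}\le4^{mU/2}.
$$

This gives the first inequality, and the others follow. □

An update increases the determinant considerably. We now show that it has little effect on the size of the region that contains the solution. Let

$$
G(y,M)=\|\nabla\phi(y)\|_{M^{-1}},\qquad D(y,M)=\max\{\|z-z'\|_M:\ \phi(z),\phi(z')\le\phi(y)\}.
$$

**Lemma 5** *Let the blocks be positioned at $y$, with $G(y,M)\le1$ and $\phi(y)-\phi^*>1/10$. Then $D(y,M)>1/10$. If $0\preceq E\preceq H$, then*

$$
D(y,M+\eta E)^2\le(1+150\eta)\,D(y,M)^2 .
$$

*Proof* Write $D=D(y,M)$. By convexity, $\phi(y)-\phi^*\le\nabla\phi(y)^T(y-y^*)\le D$, which proves the first claim.

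Let $\phi(z)\le\phi(y)$ and $r=\|z-y\|_{\nabla^2\phi(y)}$. By (3),

$$
r/2-1/5\le r-\ln(1+r)\le\nabla\phi(y)^T(y-z)\le D .
$$

Thus $r\le2D+2/5\le6D$. By (5), any two points of the level set satisfy $\|z-z'\|_E^2\le(1+\delta)(12D)^2\le150D^2$. □

## 4 ... and the regularization does not slow the method

Let the blocks be positioned at $y$, and write $g=\nabla\phi(y)$. A *step* first computes the direction $p\approx-W^{-1}\tilde g$ and the step length

$$
\alpha=\min\{1,\ 1/(15\|p\|_H)\}.
$$

It then solves

$$
\nabla\phi(y+v)+\tau Mv=(1-\alpha)g \tag{7}
$$

by $\lceil\Lambda\rceil$ applications, from $v=0$, of the corrector

$$
\Psi(v)=v-W^{-1}\big(\nabla\phi(y+v)+\tau Mv-(1-\alpha)g\big).
$$

Gradients are approximated through Lemma 2, with the current factorizations. Systems with $W$ are solved through Proposition 1. The step is *full* if $\alpha=1$, and *damped* otherwise.

**Algorithm 1** Start with $y=0$ and $M=I$. Repeat the following until $\bar\Gamma=\lceil\log_2(100R^2)\rceil$ reductions have been made.

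1. If $\|\tilde g\|_{M^{-1}}\le1/4$, make a reduction.
2. Otherwise attempt a step. If one of its PCG runs returns a matrix $E$, make the update and abandon the attempt. If none does, set $y\leftarrow y+v$ and position the blocks there.

The next lemma shows that each step makes progress in the gradient norm or in the function value.

**Lemma 6** *Suppose that Algorithm 1 completes a step from $y$ to $y^+$, where $\phi(y)\le\phi(0)$ and $G=G(y,M)$ lies in $[1/5,1]$. Let $G^+=G(y^+,M)$. Then $\phi(y^+)\le\phi(y)$, and:*

1. *a damped step gives $G^+\le G-\tau/1000$;*
2. *a full step gives $G^+\le G+\tau/1000$;*
3. *a full step with $G^+\ge1/5$ gives $\phi(y^+)\le\phi(y)-1/(30\tau)$.*

*Proof* We first show that (7) is solved accurately. On the ball $\mathcal B=\{v:\|v\|_H\le1/8\}$, (2) and (5) give

$$
\tfrac23H\preceq\nabla^2\phi(y+v)\preceq\tfrac43H. \tag{8}
$$

Since $\Psi'(v)=W^{-1}(H-\nabla^2\phi(y+v))$ and $H\preceq W$, the map $\Psi$ is a $1/3$-contraction on $\mathcal B$ in the norm $\|\cdot\|_H$.

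Lemma 2 applies throughout $\mathcal B$, because $S_i\preceq H$. By Lemmas 1 and 4, the norms of $H$, $M$, their inverses and all right-hand sides are polynomial. So $p$ and each value of $\Psi$ on $\mathcal B$ are computed with negligible error. Up to such an error, $\|\Psi(0)\|_H\le1/15$, with equality for a damped step.

As $1/15+1/24<1/8$, both $\Psi$ and its computed version map $\mathcal B$ into itself. Therefore (7) has a solution $v^\circ\in\mathcal B$, and the computed $v$ differs from it negligibly.

Next we analyze $v^\circ$. Let $g^\circ=\nabla\phi(y+v^\circ)$ and $w=-\tau Mv^\circ/\alpha$. Then $g^\circ=(1-\alpha)g+\alpha w$, and $w\ne0$ because $g\ne0$. Write $\langle\cdot,\cdot\rangle$ and $|\cdot|$ for the inner product and norm defined by $M^{-1}$. By (8),

$$
\xi:=(g^\circ-g)^Tv^\circ\ge\tfrac23\|v^\circ\|_H^2 .
$$

Substituting $v^\circ=-\alpha M^{-1}w/\tau$ gives

$$
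\tau\xi/\alpha^2=\langle g,w\rangle-|w|^2\le|w|\,(G-|w|).
$$

Hence $|w|\le G\le1$ and $G-|w|\ge\tau\xi/\alpha^2$. It follows that

$$
|g^\circ|\le(1-\alpha)G+\alpha|w|\le G-\tau\xi. \tag{9}
$$

The same identity shows that $\langle g,w\rangle\ge|w|^2$, and so $\langle g^\circ,w\rangle\ge|w|^2$. Strong convexity now yields

$$
\phi(y)-\phi(y+v^\circ)\ge-(g^\circ)^Tv^\circ+\frac\sigma2\|v^\circ\|^2\ge\frac\alpha\tau|w|^2+\frac\sigma2\|v^\circ\|^2. \tag{10}
$$

For a damped step, the contraction property gives

$$
\|v^\circ\|\ge\|v^\circ\|_H\ge\tfrac34\|\Psi(0)\|_H\ge1/21,
$$

and hence $\xi\ge1/700$. For a full step, $w=g^\circ$, and (7) gives

$$
(1+\|M\|)\|v^\circ\|\ge\|g\|\ge2^{-\bar\Gamma}/5 .
$$

In both cases the right-hand side of (10) is at least the inverse of a polynomial quantity. All claims follow from (9) and (10), since replacing $v^\circ$ by $v$ has a negligible effect. □

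**Theorem 1** *Under (A1) and (A2), Algorithm 1 combined with Lemma 3 computes an $\varepsilon$-solution of (1). Each block undergoes*

$$
\tilde O(\sqrt\nu)\ \text{ factorizations}\qquad\text{and}\qquad\tilde O\big(l+l^{1/3}\nu^{2/3}\big)\ \text{ solves.}
$$

*Operations on $M$ add $O(l^2)$ amortized arithmetic operations per PCG iteration.*

*Proof* The reductions divide a run into $\bar\Gamma$ stages. Each stage begins with $G\le4/5$. For the first stage this is Lemma 1. After a reduction, $G$ is at most $1/2$ plus a negligible error. Updates do not increase $G$, and a step is attempted only if $G\ge1/5$.

While $G\le1$, Lemma 6 applies. A full step either ends the stage or decreases $\phi$ by at least $1/(30\tau)$. A stage thus contains at most $30\tau\Delta+1\le31/\tau$ full steps. Together they increase $G$ by at most $0.031$, so by induction $G\le1$ throughout. A stage then contains at most $1000/\tau$ damped steps.

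There are therefore $O(\bar\Gamma\sqrt\Delta)$ completed steps, each with one factorization per block. By Lemma 4, there are at most $2d\bar\Gamma/m$ abandoned attempts, which need no factorization. Every attempt costs $O(\Lambda m)$ solves per block. The total is

$$
O\big(\Lambda\bar\Gamma(m\sqrt\Delta+d)\big)=\tilde O\big(d^{1/3}\Delta^{2/3}+d\big).
$$

An update that follows $j\le d$ PCG iterations has rank $j$. It can be applied to $M$ and $M^{-1}$ in $O(jd^2)$ operations, which also covers the inertia test.

It remains to prove (6). The values of $\phi$ never increase. If the final gap exceeded $1/10$, so would all earlier gaps, and Lemma 5 would apply throughout. Initially $D\le R$. A step does not increase $D$, a reduction divides $D^2$ by 4, and an update multiplies $D^2$ by at most $e^{150\eta}$. By Lemma 4, at the end

$$
D^2\le R^2\,4^{-\bar\Gamma}e^{0.6\bar\Gamma}\le R^2\,2^{-\bar\Gamma}\le1/100 .
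$$

This contradicts Lemma 5. Since $\Delta=\tilde O(\nu)$, Lemma 3 completes the proof. □

### 4.1 The case of many linking constraints

If $\nu\le l$, Theorem 1 gives $\tilde O(\sqrt\nu)$ steps and $\tilde O(l)$ solves. This case is common in semidefinite programming. For example, the set of matrices $X\succeq0$ of order $n$ with $\operatorname{tr}X\le1$ has a barrier with $\nu=n+1$ and a known center. A feasible problem over this set with $l\ge n$ equality constraints thus needs $\tilde O(\sqrt n)$ interior-point steps and $\tilde O(l)$ PCG iterations altogether. The guarantee from finite termination of PCG is $\tilde O(l\sqrt n)$.

For linear programs with the logarithmic barrier and independent constraints, $\nu\ge l$. The number of solves in Theorem 1 is then no smaller than in the third row of Table 1. The improvement for those problems comes from the next section.

## 5 Problems with many blocks

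Algorithm 1 moves all the blocks together, and its cost depends on the sum $\nu$. We now let each block move at its own pace. A cutting-plane method proposes multipliers, but the blocks travel towards them only while $\phi$ decreases.

We use the following property of Vaidya's deterministic method [19]. It generates points $z_1,z_2,\dots$ in the box $[-2R,2R]^d$, and receives a nonzero vector $g_j$ after each of them. After $J=O(d\ln(dR))$ rounds, the set

$$
\{u\in[-2R,2R]^d:\ g_j^T(u-z_j)\le0,\ j=1,\dots,J\}
$$

contains no ball of radius $1/4$. Its own arithmetic cost is $(d\ln R)^{O(1)}$.

**Theorem 2** *Assume (A1) and (A2). Let $\beta_i>0$ be a known cost charged for each factorization or solve of block $i$. A deterministic method computes an $\varepsilon$-solution of (1) with block operations of total cost*

$$
\tilde O\Big(\sum_{i=1}^k\beta_i\big(l+\sqrt{l\nu_i}\big)\Big).
$$

*Proof* Scale the costs so that the largest is $\nu^2$, and raise those below $\nu$ to $\nu$. This multiplies the claimed sum by at most 3, apart from the common scale. Choose $\pi_i=\beta_i/\sqrt{\nu_i}\ge1$. Then

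$$
\nu_\pi=\sum_i\beta_i\sqrt{\nu_i}=\sum_i\frac{\beta_i^2}{\pi_i}\le\nu^3,\qquad\sqrt{\nu_\pi}\le\sum_i\beta_i. \tag{11}
$$

Let $\theta=1/100$, and let $\rho=4\sqrt d\,R$ be the diameter of the box. Let $h_0$ be the largest power of $1/2$ not exceeding $\theta/\rho^2$.

Start at $y=0$. In round $j$, put $p=z_j-y$ and $\psi(t)=\phi(y+tp)$. The values of $\phi$ will not increase, so $\|y\|\le R$ and $\|p\|\le\rho$. By (5), the computed slope $\tilde g^Tp$ is within $\theta$ of $\psi'$.

*Trials.* Suppose the blocks are positioned at parameter $t$, and let $q=\max\{0,-\tilde g^Tp\}$ there. A trial of length $h$ takes the blocks to $t+h$, one block after another. Each block advances by moves of Lemma 2, and is factorized after each move. Every move satisfies $v^TS_iv=\pi_i/64$, except that the last may be shorter. Let $n_i$ count the moves of block $i$ for which equality holds. We abandon the trial as soon as

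$$
\sum_i\pi_in_i^2>100hq. \tag{12}
$$

The trial is accepted if all blocks arrive and the computed slope is at most $-2\theta$. Otherwise it is rejected, and the previous points are restored and factorized. We claim that

$$
\text{acceptance implies }\psi'(t+h)<0,\qquad\text{rejection implies }\psi'(t+h)\ge-3\theta. \tag{13}
$$

Only abandoned trials require an argument. A counted move of parameter length $s$ has $p^TS_ip=\pi_i/(64s^2)$. By Lemma 2, it increases $p^T\nabla\phi_i$ by at least $\pi_i/(100s)$. The lengths for block $i$ add up to at most $h$, so its total increase is at least $\pi_in_i^2/(100h)$. All other contributions to the increase of $\psi'$ are nonnegative. Thus (12) implies $\psi'(t+h)>\psi'(t)+q\ge-\theta$, which proves (13).

Apply the Cauchy–Schwarz inequality to the counts before the last move, when (12) does not yet hold. With (11), this bounds the cost of any trial by

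$$
\tilde O\Big(\sum_i\beta_i+\sqrt{\nu_\pi hq}\Big). \tag{14}
$$

*Line search.* Try the parameters $h_0,2h_0,4h_0,\dots,1$, each from the last accepted one. After a rejection, bisect the resulting bracket until its length is at most $h_0$, always starting from its lower end. This takes $\tilde O(1)$ trials.

Let $t$ be the last accepted parameter, or 0 if there is none. Put $y'=y+tp$ and $\Delta_j=\phi(y)-\phi(y')$. By (13), $\Delta_j\ge0$. Moreover, either $t=1$ or $\psi'(t)\ge-3\theta-h_0\rho^2\ge-4\theta$. In both cases

$$
\nabla\phi(y')^T(z_j-y')=(1-t)\psi'(t)\ge-4\theta. \tag{15}
$$

The first trial has $hq\le h_0(\rho R+\theta)\le1$. Every later trial starts at an accepted parameter $t'$ and has $h\le t'$. By convexity,

$$
hq\le t'(|\psi'(t')|+\theta)\le\psi(0)-\psi(t')+1\le\Delta_j+1. \tag{16}
$$

*Cuts.* Give the computed gradient at $y'$ to Vaidya's method as $g_j$, and continue from $y'$. Stop if $g_j=0$ or $j=J$.

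Suppose that $\phi(y')>\phi^*+1/10$. Every $u$ with $\|u-y^*\|\le1/4$ lies in the box and satisfies $\phi(u)\le\phi^*+1/32$. By convexity, (5) and (15),

$$
g_j^T(u-z_j)\le\phi(u)-\phi(y')+5\theta<\tfrac1{32}-\tfrac1{10}+\tfrac1{20}<0 .
$$

So $g_j\ne0$, and the cut retains a fixed ball of radius $1/4$. This cannot happen in all $J$ rounds. Hence the final point satisfies (6).

*Total cost.* Since $\sum_j\Delta_j\le\Delta$, we have $\sum_j\sqrt{\Delta_j}\le\sqrt{J\Delta}$. By (11), (14) and (16), the cost is

$$
\tilde O\Big(J\sum_i\beta_i+\sqrt{J\nu_\pi\Delta}\Big)=\tilde O\Big(l\sum_i\beta_i+\sqrt l\sum_i\beta_i\sqrt{\nu_i}\Big).
$$

Lemma 3 completes the proof. □

### 5.1 The case of weighted GUB constraints

In the weighted GUB problems of [5, Sect. 3.1], every $L_i$ is a diagonal matrix of order $l$. Multicommodity flows are the main example. Each block has $l$ bounded variables, so the logarithmic barrier has $\nu_i\le2l$. The slacks of the linking constraints form one more such block. A separable convex quadratic cost can be included through a bounded epigraph variable in each block, which adds 2 to $\nu_i$.

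Under (A1) and (A2), Theorem 2 gives a cost of $\tilde O(l\sum_i\beta_i)$ for any matrices $N_i$. For blocks of equal cost, this is $\tilde O(l)$ factorizations and solves per block on average. The numbers of solves in the first three rows of Table 1 are $l^{3/2}k^{1/2}$, $l^{3/2}$ and $lk^{1/2}$.

## 6 A lower bound

Call a method *black-box* if it knows $L$, $b$, $c$, the barrier parameters and the starting points, but learns about the blocks only from the gradients and inverse Hessian products returned by solves. Both methods above are black-box. The next proof adapts the resisting-oracle argument of Nemirovsky [14].

**Theorem 3** *Let $l\ge3$ and $\varepsilon<1/(8l)$. Every deterministic black-box method needs more than $(l-3)/4$ block operations to find an $\varepsilon$-solution of some instance that satisfies (A1) and (A2) with $k=1$ and $\nu=1$.*

*Proof* In $\mathbb R^{2l}$, let $L=(I\ \ 0)$ and $c=0$. Let $e_1,\dots,e_l$ and $f_1,\dots,f_l$ be orthonormal bases of the range of $L^T$ and of the kernel of $L$. Only $e_1$ and $f_1$ are fixed in advance. Put $b=Le_1/(4\sqrt l)$. The vectors

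$$
u_j=\tfrac12(e_j-f_j-e_{j+1}-f_{j+1})\quad(j<l),\qquad u_l=(e_l-f_l)/\sqrt2
$$

are orthonormal. Let $P$ be the orthogonal projection onto their span, and define

$$
Q=4P+64l^2(I-P),\qquad K=\{x:x^TQx\le1\},\qquad F(x)=-\ln(1-x^TQx).
$$

This barrier has parameter 1 and center 0, and $K$ has diameter at most 1. The point $(u_1+\dots+u_{l-1}+u_l/\sqrt2)/(2\sqrt l)$ is feasible.

Both $Q$ and $Q^{-1}$ are linear combinations of $I$ and $P$. By the Sherman–Morrison formula, each block operation can be simulated with at most two products by $P$.

Let $Z_j$ be the span of the first $j$ pairs $e_i,f_i$. For $j<l$, the action of $P$ on $Z_j$ depends only on the first $j+1$ pairs. Suppose that $j$ pairs are fixed when a product $Pr$ is required. Choose pair $j+1$ so that $r\in Z_{j+1}$, and choose pair $j+2$ arbitrarily. The answer is then determined.

If the method stops after $n\le(l-3)/4$ operations, one further choice places its output $x$ in $Z_{4n+2}\subseteq Z_{l-1}$. Complete the bases arbitrarily, and let $z=e_1+\dots+e_l$. The vector $Pz=u_l/\sqrt2$ is orthogonal to $x$. Hence $x\in K$ implies

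$$
|z^Tx|=|z^T(I-P)x|\le\frac1{8\sqrt l}.
$$

On the other hand, $z^TL^Tb=1/(4\sqrt l)$. Since $z=L^TLz$ and $\|z\|=\sqrt l$, we obtain $\|Lx-b\|\ge1/(8l)>\varepsilon$. □

## 7 Conclusions

Under (A1) and (A2), an automatically chosen quadratic regularization lowers the worst-case bound on PCG iterations for $\nu\ll l^4$, while keeping $\tilde O(\sqrt\nu)$ factorizations. For $\nu\le l$, the resulting $\tilde O(l)$ solves match the deterministic black-box lower bound, proved for one block, up to logarithms. If the blocks move separately, $\tilde O(l)$ operations per block suffice on average as soon as every $\nu_i=O(l)$.

We do not know whether the terms $l^{1/3}\nu^{2/3}$ and $\sqrt{l\nu_i}$ are optimal for larger barrier parameters. The analysis assumes exact arithmetic, and no computational experiments have been made. Our regularization is also a dense matrix of order $l+1$, whereas that of [5] is diagonal. Whether a sparse regularization can give comparable bounds remains open.
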